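\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\begin{document}
\title{Order of accuracy and energy error of splitting integrators\\ for the Hybrid Monte Carlo method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small the energy error of a palindromic splitting integrator of prescribed order can be in Hybrid Monte Carlo simulations of Gaussian distributions. Performance is measured by the function $\rho(h)$ of Blanes, Casas and Sanz-Serna, which bounds the expected energy error for any number of time-steps. For each even $\nu$ and $0<\tau<2$, the infimum of $\sup_{0<h<\tau r}\rho(h)$ over $r$-stage methods of order $\nu$ is $\lambda_\nu(\tau)^{4r+o(r)}$. The number $\lambda_\nu(\tau)$ is given by an $L^1$ approximation problem on an ellipse, and increases with $\nu$ from $\tan(\pi\tau/8)$ to the limit $\tau/2$. In particular, there are methods of every order, for general nonlinear problems, whose stability interval per force evaluation is arbitrarily close to that of the Verlet algorithm.
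\end{abstract}

\noindent AMS numbers: 65L05, 65C05, 65P10, 41A50

\noindent Keywords: Hybrid Monte Carlo method, splitting integrator, energy error, order conditions, stability, continued fractions

\section{Introduction}

This paper asks what has to be given up when an integrator for the Hybrid Monte Carlo (HMC) method \cite{duane} is required to have high order. An HMC proposal is computed by integrating a Hamiltonian system, and its probability of acceptance depends on the energy error. Two properties of the integrator matter. Its order $\nu$ governs the limit of small step-lengths, and leads to a cost per proposal that grows like $d^{1/(2\nu)}$ for products of $d$ identical smooth targets \cite{beskos}. Its behavior on stiff, nearly Gaussian components decides how long the steps may be.

Blanes, Casas and Sanz-Serna \cite{bcs} showed that the second property is described by one function $\rho(h)$. They minimized the maximum of $\rho$ over $0<h<r$ for splitting methods with $r=2,3,4$ stages, and found second-order formulae with values near $5\times10^{-4}$, $7\times10^{-5}$ and $7\times10^{-7}$. They also observed that the available high-order methods have stability intervals too short to compete. Their criterion has since been used to survey the three-stage family \cite{campos,calvo}, to adapt coefficients to the target \cite{nagar} and to design symmetrically processed schemes \cite{proc}. These works deal with a few stages and with kernels of order two. For linear problems, methods with many stages, high order and long stability intervals were obtained by numerical optimization in \cite{bcm08,bcm11}; see also \cite{acta}. We know of no result that gives the optimal $\rho$, or the asymptotically optimal stability interval, of splitting methods of a prescribed order $\nu\geq4$.

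We find both as $r\to\infty$, for unprocessed methods with real coefficients. On $0<h<r$, each additional stage divides the optimal value of $\max\rho$ by an asymptotic factor $(1+\sqrt2)^4\approx34$ when $\nu=2$. For $\nu\geq4$ the factor is strictly smaller, but it always exceeds $16$, and it tends to $16$ as $\nu\to\infty$. Thus high order has a price, and the price is bounded. The results are asymptotic existence statements: we do not bound the coefficients of the methods or report experiments.

Several tools are borrowed. The description of a method by a polynomial matrix, and the recovery of its coefficients by Euclid's algorithm, come from \cite{bcm08,bcm11}. Building that matrix from the zeros of a polynomial $1+E^2$ is the insertion-loss synthesis of ladder filters \cite{darlington}, and our lower bound is in the spirit of the Bode--Fano limits \cite{fano}. The passage from linear to nonlinear order uses the Serre presentation of an affine Lie algebra \cite{kac}.

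Section 2 recalls the model problem and states the theorem. Section 3 proves the lower bound. Section 4 constructs polynomial matrices that attain it, and Sections 5 and 6 turn them into splitting methods. Section 7 concludes.

\section{Splitting methods and the model problem}

\subsection{The function $\rho$}

An \emph{$r$-stage method} is a palindromic composition of $2r+1$ alternating flows of the kinetic and potential energies, taken over times that are real multiples of $h$. It needs $r$ force evaluations per time-step. Zero coefficients are allowed, so that shorter methods are included. The method has \emph{order} $\nu$ (an even number) if its local error is $O(h^{\nu+1})$ for every smooth splitting of a vector field. Throughout, $\nu$ is fixed and
$$
\mu=\nu/2,\qquad n=2r+1,\qquad x=h^2 .
$$

For the oscillator $H=(p^2+q^2)/2$, a time-step is multiplication by
$$
M=\begin{bmatrix}A&B\\ C&A\end{bmatrix},\qquad A^2-BC=1,
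$$
where $A$ is an even polynomial in $h$ and $B$, $C$ are odd, all of degree $\leq n$. The value $h$ is \emph{stable} if $|A|<1$ or $M=\pm I$. Proposition 3 of \cite{bcs} states that, for stable $h$ and at stationarity, the energy error $\Delta$ after any number of time-steps satisfies
\begin{equation}\label{rho}
0\leq\mathbb E(\Delta)\leq\rho(h)=\frac{(B+C)^2}{2(1-A^2)}=\frac12\Big(\chi-\frac1\chi\Big)^2,\qquad \chi^2=-\frac BC .
\end{equation}
Where $M=\pm I$, $\rho$ is defined by continuity, and at unstable values we set $\rho=\infty$. For a Gaussian target with frequencies $\omega_1,\dots,\omega_d$ the bound is $\sum_j\rho(\omega_jh)$. The stability interval of a consistent $r$-stage method has length at most $2r$, a value attained by $r$ Verlet steps \cite{bcs}.

We shall use the polynomials
$$
E=\tfrac12(B+C),\qquad S=\tfrac12(B-C),\qquad P=A+iS,
$$
for which
\begin{equation}\label{PE}
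P(h)P(-h)=1+E^2,\qquad \rho=\frac{2E^2}{S^2-E^2}\geq2E^2 .
\end{equation}
Order $\nu$ on the oscillator means $P=e^{ih}+O(h^{\nu+1})$ and $E=O(h^{\nu+1})$.

\subsection{The main result}

Write $z=(w+w^{-1})/2$ with $|w|\geq1$. For $0<\lambda<1$ let $\Gamma_\lambda$ be the ellipse $w=\lambda^{-1}e^{i\varphi}$, and let $\langle\cdot\rangle$ denote the mean over $\varphi$. Define
\begin{equation}\label{F}
F_\nu(\lambda)=\min_Q\big\langle|\Rea Q|\big\rangle,\qquad Q(z)=i\,(z^{-1}+t_3z^{-3}+\dots+t_{\nu-1}z^{1-\nu}),\quad t_l\in\mathbb R .
\end{equation}
By Proposition \ref{pF} below, for $0<\tau<2$ the equation $F_\nu(\lambda)=\tau/2$ has a unique root $\lambda_\nu(\tau)$. Finally let
$$
\mathcal R_\nu(r,\bar h)=\inf\Big\{\sup_{0<h<\bar h}\rho(h):\ \text{$r$-stage methods of order }\nu\Big\}.
$$

\begin{theorem}\label{main}
For every even $\nu\geq2$ and every $0<\tau<2$,
$$
\lim_{r\to\infty}\mathcal R_\nu(r,\tau r)^{1/(4r)}=\lambda_\nu(\tau).
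$$
Furthermore
$$
\tan\frac{\pi\tau}8=\lambda_2(\tau)<\lambda_4(\tau)\leq\lambda_6(\tau)\leq\dots<\frac\tau2,\qquad\lim_{\nu\to\infty}\lambda_\nu(\tau)=\frac\tau2 .
$$
\end{theorem}

The case $\tau=1$ is the design problem of \cite{bcs}. Two consequences hold for every $\nu$.
\begin{enumerate}
\item The supremum of the lengths of the stability intervals of $r$-stage methods of order $\nu$ is $(2-o(1))\,r$.
\item For $r$ large there is an $r$-stage method of order $\nu$ with $\mathbb E(\Delta)\leq d\,(\tau/2)^{4r}$ for all $d$-dimensional Gaussian targets, all $h$ with $h\max_j\omega_j<\tau r$, and any number of time-steps.
\end{enumerate}

\subsection{The extremal problem}

\begin{proposition}\label{pF}
The function $F_\nu$ is continuous and strictly increasing, and
$$
\frac4\pi\arctan\lambda=F_2(\lambda)>F_4(\lambda)\geq F_6(\lambda)\geq\dots>\lambda,\qquad \lim_{\nu\to\infty}F_\nu(\lambda)=\lambda .
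$$
If $Q$ is a minimizer in (\ref{F}), the step function $f=\operatorname{sign}\Rea Q$ on $\Gamma_\lambda$ satisfies $f(-z)=-f(z)$, $f(-\bar z)=f(z)$ and
\begin{equation}\label{dual}
\langle f\,iz^{-1}\rangle=F_\nu(\lambda),\qquad\langle f\,iz^{-l}\rangle=0,\quad l=3,5,\dots,\nu-1 .
\end{equation}
\end{proposition}

{\em Proof.} On $\Gamma_\lambda$ the function $\Rea(iz^{-l})$ is a sine series that starts with $(2\lambda)^l\sin l\varphi$. These functions are therefore independent, the minimum is attained and it is continuous in $\lambda$. Since $\Rea Q$ has finitely many zeros, we may differentiate with respect to the $t_l$, and this gives (\ref{dual}). The means there are real by symmetry.

For $\lambda'<\lambda$, the values of $\Rea Q$ on $\Gamma_{\lambda'}$ are a Poisson integral of its values on $\Gamma_\lambda$, which change sign. Hence $F_\nu$ is strictly increasing. From $\langle\Rea Q\,\sin\varphi\rangle=\lambda$ we get $F_\nu(\lambda)>\lambda$. For $\nu=2$ we have $f=\operatorname{sign}\sin\varphi$, and deforming the upper half of the ellipse onto the real axis gives, for odd $l\geq1$,
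$$
\langle \operatorname{sign}(\sin\varphi)\,iz^{-l}\rangle=\frac2\pi\int_{(\lambda+1/\lambda)/2}^\infty\frac{dt}{t^l\sqrt{t^2-1}} .
$$
With $l=1$ this is the formula for $F_2$. With $l=3$ it shows that $i/z$ fails (\ref{dual}) for $\nu=4$, so $F_4<F_2$.

Lastly, a multiple of the difference of Fej\'er kernels centered at $\pm\pi/2$ gives a trigonometric polynomial $g=2\lambda\sin\varphi+g_3\sin3\varphi+g_5\sin5\varphi+\cdots$ with $\langle|g|\rangle$ as close to $\lambda$ as desired. It is the real part of $i(2w^{-1}+g_3\lambda^{-3}w^{-3}+\cdots)$. This is an odd analytic function of $1/z$, on and outside $\Gamma_\lambda$, that starts with $i/z$. By Runge's theorem it is a uniform limit of functions $Q$ with $\nu\to\infty$. \hfill$\Box$
\medskip

This proves the second assertion of Theorem \ref{main}.

\section{A bound for all methods}

\begin{proposition}\label{plow}
$\liminf_{r\to\infty}\mathcal R_\nu(r,\tau r)^{1/(4r)}\geq\lambda_\nu(\tau)$.
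\end{proposition}

{\em Proof.} Let $\lambda_0<\lambda_1<\lambda<1$, and suppose that for arbitrarily large $r$ some method of order $\nu$ has $\rho\leq\lambda_0^{4r}$ on $(0,\tau r)$. It suffices to prove that $\tau/2\leq F_\nu(\lambda)$. Use the variable $z=h/(\tau r)$. By (\ref{PE}), $|E|\leq\lambda_0^{2r}$ on $[-1,1]$. By Bernstein's inequality, $|E|\leq\lambda_0^{2r}\lambda_1^{-n}=o(1)$ on and inside $\Gamma_{\lambda_1}$. Thus the zeros $\zeta_j=(w_j+w_j^{-1})/2$ of $1+E^2$, at most $2n$ in number, lie outside $\Gamma_{\lambda_1}$. The identity
\begin{equation}\label{jouk}
\zeta_j-z=\frac{w_j}2\Big(1-\frac w{w_j}\Big)\Big(1-\frac1{ww_j}\Big)
\end{equation}
gives
$$
\log(1+E^2)=\text{const}-\sum_{l\geq1}\frac{s_l}l(w^l+w^{-l}),\qquad s_l=\sum_jw_j^{-l}.
$$
Cauchy's estimate on $|w|=1/\lambda_1$ then yields $|s_l|\leq l\lambda_1^l\,o(1)$, uniformly in $l$.

Let $z_j$ be the zeros of $P$, so that the $\zeta_j$ are the numbers $\pm z_j$. Since $\log P=i\tau rz+O(z^{\nu+1})$, we have $\sum iz_j^{-1}=\tau r$ and $\sum z_j^{-l}=0$ for $l=3,\dots,\nu-1$. With the minimizer $Q$ for $\lambda$,
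$$
\tau r=\sum_j\Rea Q(z_j)\leq\frac12\sum_j|\Rea Q(\zeta_j)| .
$$
Outside $\Gamma_\lambda$, including $\infty$, the subharmonic function $|\Rea Q|$ is bounded by the harmonic function with the same boundary values. The latter is $H_0+2\Rea\sum_{l\geq1}H_l(\lambda w)^{-l}$ with $|H_l|\leq H_0=F_\nu(\lambda)$. Therefore
$$
\tau r\leq nH_0+H_0\sum_{l\geq1}\lambda^{-l}|s_l|=nF_\nu(\lambda)+o(1).
$$
Divide by $2r$ and let $r\to\infty$. \hfill$\Box$

\section{Choice of the matrix}

A method is the product of its first half and the same flows in reverse order. If the first half has matrix $N$, then
\begin{equation}\label{half}
N=\begin{bmatrix}\alpha&\beta\\ \gamma&\delta\end{bmatrix},\qquad
M=\begin{bmatrix}\delta&\beta\\ \gamma&\alpha\end{bmatrix}N=\begin{bmatrix}\alpha\delta+\beta\gamma&2\beta\delta\\ 2\alpha\gamma&\alpha\delta+\beta\gamma\end{bmatrix}.
\end{equation}
Let $\mathcal G$ be the group of real polynomial matrices with unit determinant, even diagonal entries, odd off-diagonal entries and value $I$ at $h=0$. For even $r$, let $\cM$ be the set of $N\in\mathcal G$ in which $\alpha,\beta,\gamma,\delta$ have degrees $r,r+1,r-1,r$. The coprime pair $(\alpha,\beta)$ determines $N$, so $\cM$ is a manifold of dimension $r+1$. With $M$ given by (\ref{half}), we write
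$$
B=h\,b(x),\qquad C=-h\,c(x),\qquad 1-A^2=xbc .
$$
As polynomials in $x$, the functions $A,b,c$ have degrees $r,r,r-1$. For the moment we do not ask that $N$ come from a splitting method.

\begin{proposition}\label{pmat}
Fix $0<\lambda<1$ and $\eta>0$, and put $\bar h=nF_\nu(\lambda)$. For every large even $r$ there are $N\in\cM$ and $x_0>\bar h^2$ such that:
\begin{enumerate}
\item[(i)] $P=e^{ih}+O(h^{\nu+1})$ and $E=O(h^{\nu+3})$.
\item[(ii)] In $[0,x_0]$, $b$ and $c$ have the same zeros with the same multiplicities, and $\rho\leq(\lambda e^\eta)^{2n}$.
\item[(iii)] The number of simple zeros of $b$ in $(\bar h^2,x_0)$ is at least a fixed positive multiple of $r$.
\item[(iv)] $dA/dx$ has a real zero larger than $x_0$.
\end{enumerate}
\end{proposition}

The proof takes the rest of this section. We use the variable $z=h/\bar h$ and the function $f$ of Proposition \ref{pF}. Constants are independent of $r$.

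\subsection{A potential}

Let $U(z)=\langle(1+f(\zeta))\log|1-z/\zeta|\rangle$, where the mean is over $\zeta\in\Gamma_\lambda$. This function is continuous in the plane. Write $f=\sum f_l\sin l\varphi$ and let $\hat f$ be its Poisson extension to the unit disc. At the point $w=\lambda^{-1}e^{i\psi}$ of $\Gamma_\lambda$, expanding the logarithm by (\ref{jouk}) gives
$$
U=-\frac12\sum_lf_l\,\frac{1-\lambda^{2l}}l\sin l\psi=-\frac12\int_{\lambda^2}^1\hat f(se^{i\psi})\,\frac{ds}s<\log\frac1\lambda,
$$
because $|\hat f|<1$. We fix $\lambda'<\lambda$ and $\kappa>0$ such that
\begin{equation}\label{U}
U\leq\log(1/\lambda)-4\kappa\quad\text{on }\Gamma_{\lambda'} .
\end{equation}

\subsection{The order conditions}

Let $Y(t)=\sum_{l=0}^{l_0}y_lt^l$ have bounded real coefficients, with $l_0$ to be chosen, and let $\exp Y(t)=\sum q_lt^l$. In terms of Chebyshev polynomials, put
$$
E=E_y-D,\qquad E_y=2\lambda^n\sum_{l\leq n/4}q_lT_{n-2l}(z).
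$$
Here $D$ ranges over the compact convex set of real odd polynomials of degree $\leq n-2$ with $|D|\leq e^{-\kappa n}$ on $\Gamma_{\lambda'}$. Near $\Gamma_\lambda$ we have $E_y=(\lambda w)^n\exp Y(w^{-2})$ up to an exponentially small relative error. By Rouch\'e's theorem the $n$ zeros $z_j$ of $1+iE$ are simple, depend continuously on $(y,D)$ and correspond to
\begin{equation}\label{roots}
w_j=\lambda^{-1}\exp\Big(i\varphi_j-\frac1nY(\lambda^2e^{-2i\varphi_j})+O(n^{-2})\Big),\qquad\varphi_j=\frac{\pi/2+2\pi j}n .
\end{equation}
The reflection $z\mapsto-\bar z$ permutes them and, since $r$ is even, fixes the one with $\varphi_j=\pi/2$. As $\langle f\rangle=0$, we may choose signs $\sigma_j=\pm1$ that are invariant under this reflection, have sum $1$, and agree with $f$ at the angle $\varphi_j$ for all but $O(1)$ indices. Define real polynomials $\alpha,\delta$ (even) and $\beta,\gamma$ (odd) by
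$$
\alpha+i\beta=\prod_{\sigma_j=1}(1-z/z_j),\qquad\delta-i\gamma=\prod_{\sigma_j=-1}(1+z/z_j).
$$
Then $(\alpha+i\beta)(\delta+i\gamma)=1+iE$. Hence $N\in\mathcal G$, the matrix (\ref{half}) has $(B+C)/2=E$, and
$$
P=(\alpha+i\beta)(\delta-i\gamma)=\prod_j(1-\sigma_jz/z_j).
$$

Consider the real numbers $u_l=i\sum_j\sigma_jz_j^{-l}$ for $l=-1,1,3,\dots,\nu-1$. The degrees of $\beta$ and $\delta$ are $r+1$ and $r$. Since $\sum z_j=0$, the condition $u_{-1}\neq0$ ensures that $\deg\alpha=r$, and then $N\in\cM$. By (\ref{roots}),
$$
u=u^0+\mathcal Ly+O(1/n),
$$
where $u^0$ does not depend on $(y,D)$ and
$$
u^0_l=n\langle f\,iz^{-l}\rangle+O(1),\qquad(\mathcal Ly)_l=-\Big\langle f\,iw\frac{d(z^{-l})}{dw}\,Y(w^{-2})\Big\rangle .
$$

The real linear map $\mathcal L$ is onto if $l_0$ is large. Otherwise a nontrivial combination $R(w)$ of the functions $iw\,d(z^{-l})/dw$ would satisfy $\langle fRw^{-2j}\rangle=0$ for all $j\geq0$. As $fR$ is even in $w$, it would be the boundary value of a bounded analytic function in $|w|>1/\lambda$. That function would equal $R$ on one arc and $-R$ on another, which forces $R=0$.

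Fix such an $l_0$ and a right inverse $\mathcal L^+$. Define a target $u^*$ by $u_1^*=\bar h$, $u_l^*=0$ for $l\geq3$, and $u^*_{-1}\neq0$ within distance $1$ of $u^0_{-1}$. By (\ref{dual}), $u^*-u^0$ is bounded. From now on
$$
y=\mathcal L^+(u^*-u^0+v),\qquad|v|\leq n^{-1/2},
$$
so that
\begin{equation}\label{uv}
u-u^*=v+O(1/n).
\end{equation}

\subsection{Removing the instabilities}

By (\ref{PE}), $\rho$ can only be finite if $E$ vanishes at the zeros of $S$. We choose $D$ to achieve this. The zeros of $P$ have asymptotic density $n(1+f)\,d\varphi/2\pi$, so (\ref{U}) implies
\begin{equation}\label{Sbig}
|S|\leq\lambda^{-n}e^{-3\kappa n}\quad\text{on }\Gamma_{\lambda'} .
\end{equation}
On compact subsets of the interior of $\Gamma_\lambda$, $E$ is exponentially small and
$$
A=(1+E^2)^{1/2}\cos\vartheta,\qquad S=(1+E^2)^{1/2}\sin\vartheta,
$$
where
$$
\vartheta=\frac1{2i}\sum_j\sigma_j\log\frac{z_j-z}{z_j+z}=n\Theta(z)+O(1).
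$$
The analytic function $\Theta$ is independent of $n$ and real on the real axis. It is not constant, since $\Theta'(0)=F_\nu(\lambda)$. By (\ref{roots}), $\vartheta$ changes by $O(n^{-1/2})$ as $(v,D)$ varies.

Choose $0<s_1<s_2<\min\{\eta,\kappa,\log(1/\lambda)\}$ such that $\Theta'\neq0$ for $e^{s_1}\leq|w|\leq e^{s_2}$. Take first $(v,D)=(0,0)$. As $S$ has $n$ zeros, some ellipse $\mathcal C=\{|w|=e^s\}$ with $s_1\leq s\leq s_2$ stays at distance at least $\text{const}/n$ from all of them. Near $\mathcal C$ we have $|\vartheta'|\asymp n$ and $\vartheta''=O(n)$. It follows that $|S|$ is bounded below on $\mathcal C$ by a positive constant, and this remains true for all $(v,D)$.

Fix also a real segment $J\subset(\cosh s_2,\infty)$, inside $\Gamma_\lambda$, on which $\Theta'\neq0$. Select $\mu+1$ simple zeros $\xi_1,\dots,\xi_{\mu+1}$ of $S$ in $J$, depending continuously on $(v,D)$, and set
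$$
\hat S=\frac{z^{\nu+2}S}{\prod_j(z^2-\xi_j^2)} .
$$
This is an odd polynomial of degree $n$. Let $\Pi$ be the sum of the principal parts of $E_y/\hat S$ at its poles inside $\mathcal C$. Then
\begin{equation}\label{cauchy}
\frac1{2\pi i}\oint_{\mathcal C}\frac{E_y(\zeta)\,d\zeta}{\hat S(\zeta)(\zeta-z)}=
\begin{cases}E_y/\hat S-\Pi&\text{inside }\mathcal C,\\ -\Pi&\text{outside }\mathcal C.\end{cases}
\end{equation}
At a fixed distance from $\mathcal C$ the integral is $O((\lambda e^{s_2})^n)$. The function $\hat S\Pi$ is a real odd polynomial of degree $\leq n-2$ and is continuous in $(v,D)$. By (\ref{Sbig}) and (\ref{cauchy}) it is bounded by $e^{-\kappa n}$ on $\Gamma_{\lambda'}$. In view of (\ref{uv}), Brouwer's theorem applies to
$$
(v,D)\longmapsto(v-u+u^*,\ \hat S\Pi).
$$

At a fixed point we have $u=u^*$ and $E=\hat S\,(E_y/\hat S-\Pi)$. Thus $N\in\cM$, $E=O(z^{\nu+3})$ and $\vartheta=\bar hz+O(z^{\nu+1})$, which gives (i). Moreover $\Xi=E/S$ is analytic inside $\mathcal C$, and it is $O((\lambda e^{s_2})^n)$ on $[-z_0,z_0]$, where $z_0=\cosh(s_1/2)$. Since
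$$
B=S(1+\Xi),\qquad C=-S(1-\Xi),\qquad\rho=\frac{2\Xi^2}{1-\Xi^2},
$$
(ii) holds with $x_0=(\bar hz_0)^2$. A subinterval of $(1,z_0)$ on which $\Theta'\neq0$ gives (iii), and the oscillations of $A$ in $J$ give (iv). \hfill$\Box$

\section{Choice of coefficients}

The matrix just found need not come from a splitting method. An arbitrary perturbation to one that does would separate the common zeros of $b$ and $c$ and make $\rho$ infinite. In this section we perturb $N$ while keeping those zeros together. We call the matrix of Proposition \ref{pmat} the \emph{base point}.

\subsection{Continued fractions}

Euclid's algorithm writes each element of $\mathcal G$ as a product of alternately upper and lower unit triangular matrices \cite{bcm08}. Their off-diagonal entries, the \emph{quotients}, are odd polynomials whose degrees add up to the degree of the matrix. A linear quotient corresponds to a single flow.

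For $N\in\cM$ the quotients are, up to normalization, those of the continued fraction at $h=\infty$ of
$$
m=\frac\beta\alpha=\frac B{1+A}.
$$
Call $k\in\{1,\dots,r+1\}$ \emph{normal} if some product $N_k$ of the rightmost factors has degree $k$. The indices $1$ and $r+1$ are always normal. The row of highest degree of $N_k$, denoted $(\alpha_k,\beta_k)$, has degrees $(k-1,k)$, and $m_k=\beta_k/\alpha_k$ is a convergent of $m$. We use the following standard facts.
\begin{itemize}
\item The index $k$ is normal if and only if a Hankel determinant of Laurent coefficients of $m$ is nonzero. While this holds, $N_k$ depends analytically on $N$: one row solves the Pad\'e equations and the other a B\'ezout equation.
\item If $k$ and $k+L$ are consecutive normal indices, $\alpha_k^2(m-m_k)$ has exact order $h^{-L}$ at infinity. For every normal $k'>k$, the polynomial $\alpha_k\beta_{k'}-\beta_k\alpha_{k'}$ has degree $k'-k-L$.
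\end{itemize}

\subsection{Admissible perturbations}

Let $W_0(x)$ be the monic factor of $b$ that contains its zeros in $[0,\bar h^2]$. Put $K=\lfloor r^{1/3}\rfloor$. By (iii), there are $K^2+\mu$ simple common zeros of $b$ and $c$ in $(\bar h^2,x_0)$. Distribute $K^2$ of them among monic polynomials $W_1,\dots,W_K$ of degree $K$, and set
$$
Z_j=W_0W_{j+1}W_{j+2}\cdots W_K,\qquad0\leq j\leq K.
$$
Near the base point, $b$ and $c$ have monic factors that continue $Z_j$ analytically. Let $\cS_j\subset\cM$ be defined, near the base point, by two sets of equations:
\begin{itemize}
\item these two factors coincide ($\deg Z_j$ equations);
\item $b$ and $c$ equal $h^{-1}\sin h+O(x^\mu)$ ($\nu$ equations, which express order $\nu$ on the oscillator).
\end{itemize}
Then $\cS_0\subset\dots\subset\cS_K$. We keep the names $W_i$, $Z_j$ for the continued common factors.

A dot denotes a variation. Variations satisfy
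\begin{equation}\label{lin}
-2A\dot A=x(b\dot c+c\dot b),
\end{equation}
and the linearized equations of $\cS_j$ are
\begin{equation}\label{con}
\dot b,\ \dot c=O(x^\mu),\qquad\dot b/b-\dot c/c\ \text{ is regular at the zeros of }Z_j .
\end{equation}
Let $W=\gcd(b,c)$ have degree $p$. In a polynomial solution of (\ref{lin}), $\dot A$ is divisible by $xW$. If $\dot A=0$, then $\dot b/b=-\dot c/c=\dot m/m$ has the form $t/W$ with $t$ a polynomial. So the solutions with degrees at most $r,r,r-1$ form a space of dimension at most $(r-p)+(p+1)=\dim\cM$. Since $m=B/(1+A)$, the map $N\mapsto M$ is an immersion. These solutions are therefore exactly the tangent vectors of $\cM$.

\begin{proposition}\label{psub}
The equations of each $\cS_j$ have independent differentials near the base point. Near that point, $\cS_0$ has two tangent vectors for which the pairs $(\dot A,\dot m)$ are independent over the field of rational functions.
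\end{proposition}

{\em Proof.} Both claims are open conditions, and the equations of $\cS_j$ are among those of $\cS_0$. So we work at the base point with $j=0$. By (i), $(b-c)/W$ is divisible by $x^{\mu+1}$, whence $r-p\geq\mu+1$. By construction $p-\deg Z_0\geq\mu$.

Under (\ref{con}), $\dot A$ is divisible by $x^{\mu+1}W$, and so lies in a space of dimension $r-p-\mu\geq1$. If $\dot A=0$, then $\dot m/m=x^\mu t/(W/Z_0)$ lies in a space of dimension $p-\deg Z_0-\mu+1\geq1$. The sum of these numbers is $\dim\cM$ minus the number of equations. Hence the equations are independent and both dimensions are attained. In particular there is a nonzero tangent vector with $\dot A=0$, and another with $\dot A\neq0$. \hfill$\Box$

\subsection{Quotients of high degree}

\begin{proposition}\label{plong}
Arbitrarily close to the base point there are points of $\cS_0$ at which all quotients have degree less than $\nu$.
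\end{proposition}

{\em Proof.} Let $\cS$ be the complexification of $\cS_0$ near the base point, a connected complex manifold. Outside a proper analytic subset of $\cS$, and thus on a dense set of real points, the set of normal indices is constant. Suppose that it contains consecutive elements $k$ and $k+L$ with $L>\nu$. We work at such a generic point, with tangent space $T$.

{\em Step 1: a module of variations.} Let $\cT$ be the $\mathbb C[x]$-module of all polynomial solutions of (\ref{lin}) and (\ref{con}), with $j=0$ and no restriction on degrees. Put $\partial=h\,d/dh$. An element of $\cT$ is determined by the rational functions $V(x)$, $\varepsilon(x)$ defined by
$$
\dot A=V\partial A,\qquad\dot m=V\partial m+\varepsilon m,
$$
where $\dot m=(h\dot b-m\dot A)/(1+A)$. Define its degree as the larger of the degrees at $x=\infty$ of $V$ and $\varepsilon$. Then $T$ consists of the elements of degree $\leq0$. Also, $\cT$ contains the elements $(V,\varepsilon)=(x^\mu,0)$ and $(0,x^\mu)$. The first is $\dot M=x^\mu\partial M$, and the second is $\dot A=0$, $\dot b=x^\mu b$, $\dot c=-x^\mu c$.

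By the Birkhoff--Grothendieck theorem, $\cT$ has a basis $e_1,e_2$ such that
$$
\deg(t_1e_1+t_2e_2)=\max_i(\deg t_i+\deg e_i)\qquad\text{for }t_1,t_2\in\mathbb C[x].
$$
Proposition \ref{psub} shows that $d_i=-\deg e_i\geq0$ for both $i$. In particular $T$ generates $\cT$.

{\em Step 2: the variation of $m_k$.} For $e\in T$, the function $\Lambda(e)=\alpha_k^2\dot m_k$ is a polynomial in $h$. Since the normal indices are locally constant,
$$
\Psi(e)=\alpha_k^2\dot m-\Lambda(e)=O(h^{-L}).
$$
If $e$ and $xe$ are both in $T$, the polynomial $\Lambda(xe)-x\Lambda(e)$ is $O(h^{2-L})$ and so vanishes. Thus $\Lambda$ and $\Psi$ extend $\mathbb C[x]$-linearly to $\cT$, and $\Psi(e_i)=O(h^{-L-2d_i})$. It follows that $\Psi=O(h^{\nu-L})$ on elements of degree $\mu$. On such elements $\Lambda$ is therefore the polynomial part of $\alpha_k^2\dot m$. For the two elements displayed in Step 1, that part is $\alpha_k^2x^\mu\partial m_k$ and $\alpha_k^2x^\mu m_k$ respectively. By linearity, $\dot m_k=V\partial m_k+\varepsilon m_k$ for every tangent vector. Hence the rational function $G(x)=m/m_k$ satisfies
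$$
\dot G=V\partial G,\qquad\dot A=V\partial A .
$$

{\em Step 3: a decomposition of $A$.} These relations say that the map $(N,x)\mapsto(A,G)$ has rank one. Thus the irreducible algebraic curve traced by $x\mapsto(A,G)$ is locally independent of $N$. By L\"uroth's theorem it has a birational parametrization $(A_0,G_0)$, and then $A=A_0\circ\Phi$, $G=G_0\circ\Phi$, where only $\Phi$ depends on $N$. Since $A$ is a polynomial, we may arrange that $A_0$ and $\Phi$ are polynomials. The function $G$ is nonconstant and has degree at most $(r+k)/2<r$ in $x$. So $\deg\Phi<r$ and $\deg A_0\geq2$. Note that every $\dot A=A_0'(\Phi)\dot\Phi$ vanishes at the zeros of $A_0'(\Phi)$.

{\em Step 4: the contradiction.} Let $x_1\neq0$ with $Z_0(x_1)\neq0$. Evaluation at $x_1$ maps $T$ onto the tangent plane of the quadric $1-A^2=x_1bc$. Indeed, as $A$, $xb$, $xc$ have no common zero, every vector in that plane is the value of a polynomial solution of (\ref{lin}). Multiplying the solution by $x^\mu Z_0$ puts it in $\cT$, and $T$ generates $\cT$.

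Consequently the pairs $(N,x_1)$ with $b(x_1)=c(x_1)=0$ form a set of dimension less than $\dim\cS$, and we may choose $N$ for which there is no such $x_1$. On the quadric, the function $A$ is stationary only where $b=c=0$. So the $\dot A$ have no common zero apart from $0$ and the zeros of $Z_0$. Since $dA/dx=-1/2$ at $x=0$, all zeros of $A_0'(\Phi)$ are zeros of $Z_0$, and lie in the half-plane $\Rea x<x_0$.

If $y_0$ is a zero of $A_0'$, all zeros of $\Phi-y_0$ lie in that half-plane. By the Gauss--Lucas theorem, so do those of $\Phi'$. The same is then true of $dA/dx=A_0'(\Phi)\Phi'$. Near the base point this contradicts (iv). \hfill$\Box$

\subsection{Quotients of low degree}

\begin{proposition}\label{pshort}
Arbitrarily close to the base point there are points of $\cS_K$ at which all quotients have degree less than $\nu$ and only $O(r^{2/3})$ indices are not normal.
\end{proposition}

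{\em Proof.} Start at a point given by Proposition \ref{plong}. We move successively into $\cS_1,\dots,\cS_K$, by displacements so small that normal indices stay normal. At a point of $\cS_{j-1}$, the variations
$$
\dot A=0,\qquad\dot b=\varepsilon b,\qquad\dot c=-\varepsilon c,\qquad\varepsilon=x^\mu t(x)/W_j(x),\qquad\deg t\leq K-\mu,
$$
are tangent to $\cS_j$ and have $\dot m=\varepsilon m$.

Call $k$ a \emph{block} if it is normal and the next quotient has degree $\geq3$. After a displacement, $k+1$ is normal if the coefficient of $h^{-1}$ in $\alpha_k^2(m-m_k)$ is nonzero. At a block, the variation of this coefficient is
$$
[h^{-1}]\,\alpha_k^2\dot m=[h^{-1}]\,\alpha_k\beta_k\varepsilon=[h^{-1}]\,R_kt/W_j,
$$
where $R_k$ is the remainder of $h^\nu\alpha_k\beta_k$ on division by $W_j(h^2)$. Call the block \emph{exceptional} if this variation vanishes for all $t$. In that case $\deg R_k\leq\nu-3$.

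We claim that, for large $r$, an interval of length $K/4$ contains at most $2\nu+3$ exceptional blocks. Take three of them, $k_1<k_2<k_3$, and label their data by $1,2,3$. Put $\Omega_{il}=\alpha_i\beta_l-\beta_i\alpha_l$. We have
$$
\Omega_{13}(\alpha_2,\beta_2)=\Omega_{23}(\alpha_1,\beta_1)+\Omega_{12}(\alpha_3,\beta_3),\qquad(\alpha_1\beta_3+\alpha_3\beta_1)^2=\Omega_{13}^2+4\alpha_1\beta_1\alpha_3\beta_3 .
$$
Multiply the two components of the first identity together and use the second. Modulo $W_j(h^2)$, this gives
$$
\big(\Omega_{13}^2R_2-\Omega_{23}^2R_1-\Omega_{12}^2R_3\big)^2=\Omega_{12}^2\Omega_{23}^2\big(h^{2\nu}\Omega_{13}^2+4R_1R_3\big).
$$
Both sides have degree at most $K+2\nu<2K$, so they are equal as polynomials. Thus $R_1,R_2,R_3$ are not all zero. Also $h^{2\nu}\Omega_{13}^2+4R_1R_3=s^2$ for some polynomial $s$, that is,
$$
(s-h^\nu\Omega_{13})(s+h^\nu\Omega_{13})=4R_1R_3 .
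$$
If $R_1R_3\neq0$, both factors have degree at most $2\nu$. Then $\deg\Omega_{13}\leq\nu$ and $k_3-k_1\leq2\nu$. So the interval contains at most two exceptional blocks with $R_k=0$ and at most $2\nu+1$ others, as claimed.

There are therefore $O(r/K)$ exceptional blocks in all. Choose a real $t$ for which the variation is nonzero at every other block, and move along a curve in $\cS_j$ with that tangent. Each of those blocks creates a new normal index. Let $\mathcal N_j$ be the number of indices that are not normal after this displacement. There were at least $\mathcal N_{j-1}/\nu$ blocks, so
$$
\mathcal N_j\leq(1-1/\nu)\,\mathcal N_{j-1}+O(r/K).
$$
Since $\mathcal N_0\leq r$, we obtain $\mathcal N_K=O(r/K)$. \hfill$\Box$

\section{Nonlinear problems}

It remains to replace the few nonlinear quotients by flows, and to impose the order conditions that the oscillator does not detect.

\subsection{Short compositions}

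A \emph{word} is a finite product of letters $e^{a\sX}$ and $e^{a\sY}$, with real coefficients $a$ and noncommuting symbols $\sX,\sY$. Let $\mathfrak f$ be the free Lie algebra on $\sX,\sY$, truncated above degree $\nu$. The \emph{jet} of a word is its image in the group $\exp\mathfrak f$. A palindromic word with jet $\exp(\sX+\sY)$ is a method of order $\nu$. Every element of $\exp\mathfrak f$ is the jet of a word, whatever the degree of truncation; this follows by induction on the degree, using group commutators. The \emph{matrix} of a word is its image in $\mathcal G$ under
$$
\pi(\sX)=\begin{bmatrix}0&h\\0&0\end{bmatrix},\qquad\pi(\sY)=\begin{bmatrix}0&0\\-h&0\end{bmatrix}.
$$

Let $\mathfrak k\subset\mathfrak f$ be the kernel of $\pi$. The Lie algebra generated by $\pi(\sX)$ and $\pi(\sY)$ is the positive nilpotent part of the affine algebra $A_1^{(1)}$, which is presented by the Serre relations \cite[Theorems 7.4 and 9.11]{kac}. In our notation,
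\begin{equation}\label{serre}
\mathfrak k\ \text{ is the ideal generated by }\ \operatorname{ad}_\sX^3\sY\ \text{ and }\ \operatorname{ad}_\sY^3\sX .
\end{equation}

We call a family of words \emph{continuous} if its matrices and jets are continuous; the individual letters need not be. Distances between matrices of bounded degree are measured on their coefficients.

\begin{proposition}\label{pword}
There is a constant $C_\nu$ such that the following hold for every $\epsilon>0$.
\begin{enumerate}
\item[(a)] Each compact set of matrices $N\in\mathcal G$ of degree $\leq\nu$ parametrizes a continuous family of words of length $\leq C_\nu$ whose matrices are within $\epsilon$ of $N$.
\item[(b)] Each compact set of elements $\psi\in\exp\mathfrak k$ parametrizes a continuous family of words of length $\leq C_\nu$ whose jets equal $\psi$ and whose matrices are within $\epsilon$ of $I$.
\end{enumerate}
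\end{proposition}

{\em Proof.} Let $Z$ be a Lie polynomial, homogeneous of degree $p$ in $\sX$ and $q$ in $\sY$, with $p\neq q$. We first construct words of fixed length, continuous in $t\in\mathbb R$, whose jets are $\exp(tZ)$ and whose matrices approach $I+t\pi(Z)$ locally uniformly in $t$.

Suppose $p>q$; the other case is symmetric. Take two words whose formal logarithms are $Z$ and $-Z$ up to degree $\ell=\nu+2(p+q)+2$, and use one or the other according to the sign of $t$. Multiply the coefficients of $\sX$ by $|t|^{1/(p+q)}s^q$ and those of $\sY$ by $|t|^{1/(p+q)}s^{-p}$. The jet becomes $\exp(tZ)$ for every $s>0$. Since $\pi(\sX)^2=\pi(\sY)^2=0$, the matrix has only terms of bidegree $(i,j)$ with $|i-j|\leq1$. The terms with $i+j\leq\ell$ add up to $I+t\pi(Z)$. Each of the others has $j>q$ and carries the factor $s^{qi-pj}\leq s^{q-j}$ for $s\geq1$. So they disappear as $s\to\infty$.

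(a) Taking for $Z$ multiples of $\operatorname{ad}_{[\sX,\sY]}^j\sX$ and $\operatorname{ad}_{[\sX,\sY]}^j\sY$, we approximate every triangular factor with a monomial quotient. By Euclid's algorithm, each $N$ of degree $\leq\nu$ is then a limit of matrices of words whose length is bounded in terms of $\nu$.

To obtain a continuous family, take a partition of unity $\theta_1,\theta_2,\dots$ on the compact set, with small supports and with multiplicity bounded in terms of $\nu$. For each $j$ choose a word $g_j$ as above whose matrix is close to the support of $\theta_j$. Let $g[s]$ denote the word $g$ with all coefficients multiplied by $s$. Put $s_j=\theta_1+\dots+\theta_j$, $s_0=0$, and form
$$
\prod_jg_j[s_j]\,g_j[s_{j-1}]^{-1},
$$
with $j$ increasing from right to left. The factors with $\theta_j=0$ are trivial, so the length is bounded. The matrix is close to the telescoping product $\prod_jN(s_jh)N(s_{j-1}h)^{-1}=N(h)$.

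(b) By (\ref{serre}), $\mathfrak k$ has a basis of elements $\operatorname{Ad}(g_j)Z^{(j)}$, where each $g_j$ is a word and each $Z^{(j)}$ is one of the two generators. These have $p\neq q$ and $\pi(Z^{(j)})=0$. The products $\prod_jg_j\exp(t_jZ^{(j)})g_j^{-1}$ give a chart of $\exp\mathfrak k$ at the identity. Replacing each exponential by the words constructed at the beginning proves (b) for compact subsets of this chart. A dilation $(\sX,\sY)\mapsto(s\sX,s\sY)$ carries any compact set into the chart, and the inverse dilation is then applied to the words. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

Take a point $N^*$ from Proposition \ref{pshort}. By Proposition \ref{psub}, there is an arbitrarily small closed disc $\mathcal D\subset\cM$ through $N^*$ that the equations of $\cS_K$ map homeomorphically onto a ball centered at $0$.

Every $N\in\mathcal D$ is the product of $N_1$ and the matrices $N_{k'}N_k^{-1}$, where $k<k'$ run over the consecutive normal indices of $N^*$. These factors are continuous in $N$. The factor $N_1$ and those with $k'=k+1$ are single letters. The other $O(r^{2/3})$ factors have degree less than $\nu$, and we replace them by the words of Proposition \ref{pword}(a). We obtain a continuous family of words $g(N)$, of length at most $r+O(r^{2/3})$, whose matrices are as close to $N$ as we wish.

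Let a tilde denote reversal of the letters. The jet $\psi$ of $\tilde gg$ is invariant under reversal, so $\log\psi$ has only terms of odd degree. Fix a graded complement of $\mathfrak k$ in $\mathfrak f$; it contains $\sX+\sY$. Let $\log\psi_0$ be the projection of $\log\psi$ onto this complement. Then $\psi^{-1/2}\psi_0^{1/2}$ belongs to $\exp\mathfrak k$ and is continuous in $N$. By Proposition \ref{pword}(b) it is the jet of a continuous family of words $g'(N)$ with matrices as close to $I$ as we wish. The palindromic word
$$
\widetilde{g'}\,\tilde g\,g\,g'
$$
has jet $\psi_0^{1/2}\psi^{-1/2}\,\psi\,\psi^{-1/2}\psi_0^{1/2}=\psi_0$. It has at most $r+O(r^{2/3})$ stages, and its matrix is uniformly close to the matrix (\ref{half}) of $N$.

The equations of $\cS_K$ involve only Taylor coefficients of $b$ and $c$ and their factors that continue $W_0$. They therefore make sense, and are continuous, for nearby polynomials of higher degree. By Brouwer's theorem there is an $N\in\mathcal D$ for which the matrix of the palindromic word satisfies them exactly. The resulting method has two properties.
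\begin{itemize}
\item It has order $\nu$ on the oscillator, so $\log\psi_0-(\sX+\sY)\in\mathfrak k$. This element also lies in the complement, and hence vanishes. The method has order $\nu$ for all problems.
\item Its polynomials $b$ and $c$ share the factor that continues $W_0$. On $[0,\bar h^2]$ the cofactors are uniformly close to those at the base point, which have no zeros there and a positive ratio. Since $1-A^2=xbc$, every $h\in(0,\bar h]$ is stable. By (\ref{rho}), $\rho$ is uniformly close to its value at the base point.
\end{itemize}

We have proved that, for fixed $\lambda$ and $\eta$ and all large even $r$, some method of order $\nu$ with at most $r+O(r^{2/3})$ stages satisfies
$$
\rho(h)\leq2(\lambda e^\eta)^{4r+2},\qquad0<h\leq(2r+1)F_\nu(\lambda).
$$
Now let $\lambda_\nu(\tau)<\lambda<1$, so that $2F_\nu(\lambda)>\tau$. Given a large number of stages $r'$, let $r$ be the largest even integer not exceeding $r'-r'^{\,3/4}$. The method has at most $r'$ stages, and the interval above contains $(0,\tau r')$. Hence
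$$
\limsup_{r'\to\infty}\mathcal R_\nu(r',\tau r')^{1/(4r')}\leq\lambda e^\eta .
$$
Let $\eta\to0$ and $\lambda\to\lambda_\nu(\tau)$. Together with Propositions \ref{pF} and \ref{plow}, this proves the theorem. \hfill$\Box$

\section{Conclusions}

We have found the optimal exponential rate of decay of the energy-error bound $\rho$ for splitting methods of each order, over the whole range $0<\tau<2$ of step-lengths per force evaluation. Raising the order worsens the rate, but never beyond $(\tau/2)^{4r}$. Asymptotically it costs nothing in the length of the stability interval. The short intervals of the classical high-order formulae are thus not forced by their order.

The lower bound uses only the order on the oscillator, so the additional nonlinear order conditions do not affect the rate. The construction, however, may produce very large coefficients, and it does not control the error constants on nonlinear problems. Whether the same rates can be reached with coefficients of size $O(1/r)$ remains open.

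\end{document}
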